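# Perturbation Resilience of Relaxed CQ Algorithms in Euclidean Spaces: Finite 2-Variation in Place of Summability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounded perturbation resilience requires the norms of the perturbations to be summable. We show that in $\mathbf R^n$ it is enough for their partial sums to have finite 2-variation. This is proved for relaxed CQ algorithms with Armijo or self-adaptive step size for the consistent Multiple-sets Split Feasibility Problem, provided that each relaxed set retains a fixed fraction of the distance to the true set. The self-adaptive step size is capped, unless there is a single domain constraint and it is projected onto exactly. In that uncapped case the condition is also necessary: every perturbation sequence that violates it makes some run diverge on a problem with two more variables. The exponent 2 cannot be increased for either algorithm, and in infinite dimensions no exponent greater than 1 suffices for the self-adaptive one. The main tool is an endpoint inequality of Young type, proved by induction on the dimension.

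**Keywords:** multiple-sets split feasibility problem; CQ algorithm; perturbation resilience; nonsummable perturbation; 2-variation; self-adaptive step size

**MSC:** 47J25; 65K05; 90C25

## 1. Introduction

The Multiple-sets Split Feasibility Problem (MSSFP) of Censor et al. [1] asks for a point

$$x^*\in C=\bigcap_{i=1}^tC_i\quad\text{with}\quad Ax^*\in Q=\bigcap_{j=1}^rQ_j. \tag{1}$$

Here $A:\mathcal H_1\to\mathcal H_2$ is a nonzero bounded linear operator between real Hilbert spaces, and the sets are closed and convex. For $t=r=1$, Byrne [2] proposed the CQ algorithm. Yang [3] replaced its two sets by half spaces, and López et al. [4] gave a step size that does not use $\|A\|$.

Li and Zhang [5] added perturbations to two cyclic algorithms of this kind. One uses an Armijo-line search. The other is

$$x^{k+1}=P_{C^k_{[k]}}\big(x^k-\alpha_k\nabla f_k(x^k)+e^k\big),\qquad \alpha_k=\frac{\rho_kf_k(x^k)}{\|\nabla f_k(x^k)\|^2}, \tag{2}$$

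where $f_k$ measures the violation of the relaxed range constraints. Their weak convergence theorems assume that

$$\sum_{k}\|e^k\|<+\infty. \tag{3}$$

Condition (3) is the standard hypothesis of the subject. It appears in Rockafellar's inexact proximal point method [6] and in the quasi-Fejér analysis of Combettes [7]. It is built into the definition of bounded perturbation resilience [8,9], and the recent results of Barshad and Censor [10] and Reem and Censor [11] still use it. It enters through the estimate

$$\|x^k-x^*\|\le\|x^0-x^*\|+\sum_i\|e^i\|, \tag{4}$$

which gives no credit for cancellation among the perturbations.

Cancellation has been exploited in other settings. Random errors with zero conditional mean can be handled by martingale arguments [12]. In stochastic approximation with vanishing steps, a conditionally convergent error series is allowed, and bounded iterates approach a stable set [13]. For the Skorokhod reflection problem, Tanaka [14] and Cépa [15] treat continuous inputs by using an interior point of the domain. Falkowski and Słomiński [16] give $p$-variation estimates for coordinatewise constraints. Le et al. [17] accept nonsummable errors by regularizing the problem, and obtain approximate solutions. These results do not tell us which deterministic sequences $(e^k)$ preserve the convergence of (2), whose solution set may have many points and no interior.

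We answer this question in Euclidean spaces. The relevant quantity is

$$V(e)=\sup\Big(\sum_i\Big\|\sum_{k\in I_i}e^k\Big\|^2\Big)^{1/2}, \tag{5}$$

where the supremum is over finite families of disjoint intervals of indices. Assume that the problem is consistent and that the relaxed sets satisfy the regularity condition (A2) below. We prove the following.

- In $\mathbf R^n$, the sum in (4) can be replaced by a constant times $V(e)$, and $V(e)<\infty$ implies convergence to a solution (Theorems 2 and 3). For (2), the step size is capped unless $t=1$ and $C$ is projected onto exactly.
- In that uncapped case, a sequence $(e^k)$ preserves convergence for all such problems if and only if $V(e)<\infty$. The problems are allowed two additional variables (Theorem 6).
- The exponent 2 is optimal for both algorithms. In $\ell^2$, no exponent $p>1$ suffices for (2) (Examples 2 and 3).

The difficulty is to bound $\sum_k\langle x^k-x^*,e^k\rangle$. Young's inequality [18] bounds such sums for paths of finite $p$- and $q$-variation when $1/p+1/q>1$, but it fails at $p=q=2$. We recover this endpoint for projection-type iterations. Two ingredients are borrowed. The corrections are controlled by testing against a second point and summing by parts, as in [14]. The test point is built from an iterate with a smaller objective value, as in the theory of self-contracted curves [19,20]. This controls one direction at a time, and an induction on the dimension replaces the missing interior point.

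Section 2 fixes notation. Section 3 contains the main inequality and the convergence theorems. Section 4 treats other forms of perturbation and proves necessity. Section 5 gives three examples.

## 2. Preliminaries

We write $S$ for the solution set of (1), $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $d(x,K)$ for the distance to $K$.

**Definition 1.** *For $p\ge1$, the $p$-variation of a finite or infinite sequence $x=(x^k)$ is*

$$\operatorname{Var}_p(x)=\sup_{k_0<\dots<k_m}\Big(\sum_{i=1}^m\|x^{k_i}-x^{k_{i-1}}\|^p\Big)^{1/p}.$$

*For $e=(e^k)$, we denote by $V_p(e)$ the $p$-variation of the partial sums $0,e^0,e^0+e^1,\dots$ Thus $V_1(e)=\sum_k\|e^k\|$ and $V_2(e)=V(e)$.*

The scalar sequences with $V(e)<\infty$ form a version of the James space [21]. The next lemma follows directly from the definition.

**Lemma 1.** *The functions $\operatorname{Var}_2$ and $V$ are seminorms, and the following hold.*

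*(i) $\big(\sum_k\|e^k\|^2\big)^{1/2}\le V(e)\le\sum_k\|e^k\|$.*

*(ii) If the intervals $I_i$ are disjoint, then $\sum_iV(e|_{I_i})^2\le V(e)^2$.*

*(iii) $\operatorname{Var}_2(x)\le2\big(\sum_k\|x^k\|^2\big)^{1/2}$.*

*(iv) If $\operatorname{Var}_2(x)<\infty$, then $(x^k)$ is a Cauchy sequence.*

**Lemma 2.** *If $y=P_Kz$, then for every point $q$,*

$$\langle z-y,y-q\rangle\ge-\|z-y\|\,d(q,K).$$

*Consequently, $\|y-q\|^2\le\|z-q\|^2-\|z-y\|^2+2\|z-y\|\,d(q,K)$.*

**Proof.** Use $\langle z-y,y-P_Kq\rangle\ge0$ and the Cauchy–Schwarz inequality. □

The following known result is needed only in Example 3.

**Lemma 3** ([22,23])**.** *There are a closed linear hyperplane $C$, a closed convex cone $Q$ and a point $y^0$ in $\ell^2$ such that $C\cap Q=\{0\}$ and $(P_CP_Q)^ky^0$ converges to $0$ weakly but not in norm.*

## 3. Algorithms and Their Convergence

### 3.1. A Fejér Inequality with 2-Variation

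The following lemma is the core of the paper. It involves no convex sets.

**Lemma 4.** *Let $x^{k+1}=x^k+e^k-u^k$, $0\le k<N$, in a Euclidean space of dimension $n$. Suppose that numbers $d_k\ge0$ satisfy the following conditions.*

*(a) $\big|\|x^{k+1}\|^2-\|x^k+e^k\|^2\big|\le d_k$ for all $k$.*

*(b) Whenever $0\le a<b\le N$, there is $j\in\{a,\dots,b\}$ with $\langle u^k,x^j\rangle\le d_k$ for all $a\le k<b$.*

*Put $K_n=135^n$, $D=\sum_kd_k$, $V=V(e)$, and*

$$W=\sum_{k<N}\big(\|x^k+e^k\|^2-\|x^k\|^2\big),\qquad\Lambda=\|x^0\|+\sqrt D+K_nV.$$

*Then $|W|\le K_nV\Lambda$ and $\operatorname{Var}_2(x)\le K_n\Lambda$.*

**Proof.** The case $n=0$ is trivial. Assume the result in dimension $n-1$, and write $K=K_{n-1}\ge1$.

*Step 1: blocks.* We split $\{0,\dots,N\}$ into consecutive blocks. If a block starts at $a$, put $R=\|x^a\|$. The block ends at the largest $c\le N$ such that

$$R/2\le\|x^k\|\le2R\quad(a\le k\le c),\qquad\sum_{a\le k<c}d_k\le R^2. \tag{6}$$

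If $c<N$, the next block starts at $c+1$.

Fix a block and let $I=\{a,\dots,c\}\setminus\{N\}$. Let $W_I$ and $D_I$ be the parts of $W$ and $D$ with $k\in I$, and let $v=V(e|_I)$. We claim that

$$|W_I|\le27KRv+6K^2v^2,\qquad\operatorname{Var}_2(x^a,\dots,x^c)\le14KR+4K^2v. \tag{7}$$

The term $k=c$ of $W_I$, if present, has absolute value at most $4Rv+v^2$. This proves (7) when $c=a$. It also proves (7) when $R=0$, because (6) and (a) then force $x^k=e^k=0$ for $a\le k<c$. So let $c>a$ and $R>0$.

*Step 2: one direction.* Apply (b) to the pair $a<c$, and put $\nu=x^j/\|x^j\|$. Denote the components of $x^k,e^k,u^k$ along $\nu$ by $\xi_k,\epsilon_k,\zeta_k$. In Steps 2 and 3, sums over $k$ run through $a\le k<c$.

By (b) and (6), we have $\zeta_k\le2d_k/R$, so $\sum(\zeta_k)_+\le2R$. Moreover, $\sum\zeta_k=\xi_a-\xi_c+\sum\epsilon_k$ has absolute value at most $3R+v$. Hence

$$U:=\sum|\zeta_k|=2\sum(\zeta_k)_+-\sum\zeta_k\le7R+v. \tag{8}$$

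Put $w_k=\sum_{a\le i<k}\epsilon_i$, so that $\xi_k=\xi_a+w_k-\sum_{a\le i<k}\zeta_i$. Expanding and changing the order of summation gives

$$\sum\big((\xi_k+\epsilon_k)^2-\xi_k^2\big)=w_c^2+2\xi_aw_c-2\sum\zeta_k(w_c-w_{k+1}).$$

The absolute value of this expression is at most $v^2+2Rv+2Uv\le16Rv+3v^2$. Also, $\operatorname{Var}_2(\xi_a,\dots,\xi_c)\le v+U\le7R+2v$.

*Step 3: the other directions.* Project $x^a,\dots,x^c$ and the corresponding $e^k,u^k$ onto $\nu^\perp$. For $a\le k<c$ and $a\le i\le c$,

$$|\xi_{k+1}^2-(\xi_k+\epsilon_k)^2|\le(4R+v)|\zeta_k|,\qquad|\zeta_k\xi_i|\le2R|\zeta_k|.$$

The projected sequences therefore satisfy (a) and (b) with $d_k'=d_k+(4R+v)|\zeta_k|$. By (6) and (8),

$$\sum d_k'\le R^2+(4R+v)(7R+v)\le(6R+v)^2.$$

Their value of $\Lambda$ is thus at most $7R+2Kv$. By the induction hypothesis, they contribute at most $7KRv+2K^2v^2$ to $|W_I|$ and at most $7KR+2K^2v$ to the 2-variation. Adding the contributions of Step 2 and of the term $k=c$ proves (7).

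*Step 4: the radii of the blocks.* Suppose that $c<N$. By maximality, either $D_I>R^2$ or $\big|\|x^{c+1}\|^2-R^2\big|\ge\frac34R^2$. By (a), the left side of the last inequality is at most $D_I+|W_I|$. In both cases,

$$\tfrac34R^2\le D_I+27KRv+6K^2v^2.$$

This gives $R\le2\sqrt{D_I}+40Kv$, since otherwise the right side would be at most $R\big(\tfrac12\sqrt{D_I}+28Kv\big)<0.7R^2$. By (a) again, the radius of the next block satisfies

$$\|x^{c+1}\|\le2R+v+\sqrt{D_I}\le5\sqrt{D_I}+81Kv.$$

Let $R_1,R_2,\dots$ be the radii of all the blocks. Minkowski's inequality and Lemma 1 (ii) yield

$$\bar R:=\Big(\sum_iR_i^2\Big)^{1/2}\le\|x^0\|+5\sqrt D+81KV. \tag{9}$$

*Step 5: summation.* From (7), (9) and the Cauchy–Schwarz inequality,

$$|W|\le27KV\bar R+6K^2V^2\le135KV\big(\|x^0\|+\sqrt D\big)+2193K^2V^2\le K_nV\Lambda.$$

Finally, take any increasing list of indices. The increments within blocks have $\ell^2$-norm at most $14K\bar R+4K^2V$, by (7). An increment from block $i$ to a later block $i'$ has norm at most $2R_i+2R_{i'}$. Each block is entered at most once and left at most once, so these increments have $\ell^2$-norm at most $4\bar R$. Therefore $\operatorname{Var}_2(x)\le18K\bar R+4K^2V\le K_n\Lambda$. □

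We turn the lemma into a convergence principle. Besides the usual Fejér inequality at a solution, it asks for the same inequality at a point slightly displaced towards one of the iterates.

**Theorem 1.** *Let $(x^k)$ and $(e^k)$ be sequences in $\mathbf R^n$ with $V(e)<\infty$. Let $x^*\in\mathbf R^n$, $\tau\in(0,1]$, and $b_k\ge0$ with $B=\sum_kb_k<\infty$. Consider the inequality*

$$\|x^{k+1}-q\|^2\le\|x^k+e^k-q\|^2+b_k. \tag{10}$$

*Assume the following.*

*(F1) Inequality (10) holds for $q=x^*$ and all $k$.*

*(F2) For all $a<b$ there is $j\in\{a,\dots,b\}$ such that (10) holds for $q=x^*+\tau(x^j-x^*)$ and all $a\le k<b$.*

*Let $\Delta_k\ge0$ be the right side of (10) minus the left side at $q=x^*$, and put $Z^2=2B+2K_n^2V(e)^2/\tau$. Then, for all $N$,*

$$\|x^N-x^*\|^2+\frac12\sum_{k<N}\Delta_k\le\big(\|x^0-x^*\|+Z\big)^2. \tag{11}$$

*Moreover, $\operatorname{Var}_2(x)\le4K_n\tau^{-1/2}(\|x^0-x^*\|+Z)$. In particular, $(x^k)$ converges.*

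**Proof.** Translate so that $x^*=0$, and put $u^k=x^k+e^k-x^{k+1}$. Then (10) reads $2\langle u^k,q\rangle\le\Delta_k$. Hence Lemma 4 applies with $d_k=\Delta_k/\tau+b_k$.

Write $\Delta=\sum_{k<N}\Delta_k$ and $Y=K_nV(e)$. Summing the definition of $\Delta_k$ and using Lemma 4, we obtain

$$\|x^N\|^2+\Delta\le\|x^0\|^2+B+Y\big(\|x^0\|+\sqrt{\Delta/\tau}+\sqrt B+Y\big).$$

We have $Y\sqrt{\Delta/\tau}\le\Delta/2+Y^2/(2\tau)$ and $Y\sqrt B\le(Y^2+B)/2$. Therefore

$$\|x^N\|^2+\Delta/2\le\|x^0\|^2+Y\|x^0\|+\tfrac32B+2Y^2/\tau,$$

which implies (11). It follows that $\sqrt D\le\sqrt{2/\tau}\,(\|x^0\|+Z)+Z/\sqrt2$. The second estimate of Lemma 4 now gives the bound on the 2-variation, uniformly in $N$. Convergence follows from Lemma 1 (iv). □

### 3.2. The Two Algorithms

Let $\mathcal H_1=\mathbf R^n$. The space $\mathcal H_2$ is arbitrary. Put $[k]=(k\bmod t)+1$. At step $k$, the algorithms use closed convex sets $C_i^k\supset C_i$ and $Q_j^k\supset Q_j$. We make three assumptions.

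**(A1)** $S\ne\emptyset$.

**(A2)** There is $\kappa\in(0,1]$ such that, for all $k$ and $j$,

$$d(x^k,C^k_{[k]})\ge\kappa\,d(x^k,C_{[k]}),\qquad d(Ax^k,Q_j^k)\ge\kappa\,d(Ax^k,Q_j).$$

**(A3)** The perturbations satisfy $E:=\big(V(e)^2+\sum_k\|\bar e^k\|^2\big)^{1/2}<\infty$.

The sequence $(\bar e^k)$ occurs only in Algorithm 1 and is zero otherwise. The perturbations may depend on the iterates.

**Remark 1.** Assumption (A2) is not made in [5]. It concerns each set separately and places no condition on how the sets intersect. Exact projections satisfy it with $\kappa=1$.

For $C_i=\{c_i\le0\}$ with $c_i$ convex, the usual relaxation is

$$C_i^k=\{x\mid c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\qquad\xi_i^k\in\partial c_i(x^k).$$

If $x^k\notin C_i$, then $d(x^k,C_i^k)=c_i(x^k)/\|\xi_i^k\|$. So (A2) holds when $c_i$ is Lipschitz and $d(\cdot,C_i)$ is bounded by a multiple of $(c_i)_+$. This includes balls of any norm on $\mathbf R^n$, such as the constraint of the LASSO problem.

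It also holds along any bounded run if $c_i(\hat x)<0$ for some $\hat x$, because convexity gives $d(x,C_i)\le c_i(x)_+\|x-\hat x\|/|c_i(\hat x)|$. The same applies to $Q_j$ if the subgradients of its level function are bounded on bounded sets.

Fix weights $\beta_j>0$, put $L=\|A\|^2\sum_j\beta_j$, and define

$$g_k(x)=\Big(\sum_j\beta_j\,d(Ax,Q_j^k)^2\Big)^{1/2},\qquad f_k=\tfrac12g_k^2.$$

Define $g$ in the same way from the sets $Q_j$. Both $g$ and $g_k$ are convex and $\sqrt L$-Lipschitz, with $g_k\le g$ and $g_k(x^k)\ge\kappa g(x^k)$. The gradient $\nabla f_k=\sum_j\beta_jA^*(I-P_{Q_j^k})A$ is $L$-Lipschitz. Since $\nabla f_k=g_k\nabla g_k$ wherever $g_k>0$, we have

$$\|\nabla f_k(x)\|\le\sqrt L\,g_k(x),\qquad\langle\nabla f_k(x),x-q\rangle\ge g_k(x)\big(g_k(x)-g(q)\big). \tag{12}$$

The convex function

$$F(x)=\max\{g(x),d(x,C_1),\dots,d(x,C_t)\}$$

vanishes exactly on $S$. Finally, put

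$$\sigma_k^2=\|x^{k+1}-x^k\|^2+g(x^k)^2+d(x^k,C_{[k]})^2,\qquad\varepsilon_k^2=\|e^k\|^2+\|\bar e^k\|^2.$$

By Lemma 1 (i), $\sum_k\varepsilon_k^2\le E^2$.

**Lemma 5.** *Assume (A1) and (A3). Suppose that there are $c,M>0$ such that*

$$\|x^{k+1}-q\|^2\le\|x^k+e^k-q\|^2-c\sigma_k^2+M\big(\varepsilon_k^2+F(q)^2\big) \tag{13}$$

*for all $k$ and all $q\in\mathbf R^n$. Then $(x^k)$ converges to a point of $S$. Moreover, for all $x^*\in S$ and all $k$,*

$$\|x^k-x^*\|\le\|x^0-x^*\|+\Gamma E,\qquad\operatorname{Var}_2(x)\le\Gamma\big(d(x^0,S)+E\big), \tag{14}$$

*where $\Gamma$ depends only on $n,t,c,M$.*

**Proof.** Let $J_m=\{mt,\dots,mt+t-1\}$, and put

$$X^m=x^{mt},\quad\tilde e^m=\sum_{k\in J_m}e^k,\quad G_m=\sum_{k\in J_m}\sigma_k^2,\quad H_m=\sum_{k\in J_m}\varepsilon_k^2.$$

Then $V(\tilde e)\le V(e)$, and $\|x^k-X^m\|^2\le tG_m$ for $k\in J_m$. Every $C_i$ is used once in $J_m$, so the triangle inequality gives $F(X^m)\le\sum_{k\in J_m}\sigma_k\le\sqrt{tG_m}$. We also have

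$$2\sum_{k\in J_m}\langle e^k,x^k-X^m\rangle\le2t\sqrt{G_mH_m}\le\frac c2G_m+\frac{2t^2}cH_m.$$

Put $b_m=(1+M+2t^2/c)H_m$. Expanding the squares in (13) and summing over $J_m$ gives

$$\|X^{m+1}-q\|^2\le\|X^m+\tilde e^m-q\|^2-\frac c2G_m+MtF(q)^2+b_m.$$

For $q=x^*\in S$, this is (F1) for $(X^m)$, with $\Delta_m\ge cG_m/2$.

Choose $\tau\in(0,1]$ with $Mt^2\tau^2\le c/2$. Given $a<b$, let $j$ minimize $F(X^j)$ over $a\le j<b$. By convexity, $q=x^*+\tau(X^j-x^*)$ satisfies $F(q)\le\tau F(X^m)\le\tau\sqrt{tG_m}$ for $a\le m<b$. This proves (F2).

Theorem 1 now gives (14) for $(X^m)$. It also bounds $\sum_mG_m$ by a constant times $(d(x^0,S)+E)^2$. Thus $F(X^m)\to0$, and the limit of $(X^m)$ lies in $S$.

It remains to treat the other iterates. By (13), $\|x^{k+1}-x^*\|\le\|x^k-x^*\|+(1+\sqrt M)\varepsilon_k$. Using this at most $t-1$ times gives the first estimate in (14). Since $\sum_k\|x^k-X^{\lfloor k/t\rfloor}\|^2\le t^2\sum_mG_m$, Lemma 1 (iii) gives the second estimate, and hence convergence of the whole sequence. □

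The first algorithm is Algorithm 1 of [5], with general relaxed sets.

---

**Algorithm 1** (Armijo step size with perturbations)

Fix $\gamma>0$, $l,\mu\in(0,1)$ and $x^0\in\mathbf R^n$. For $k\ge0$, set

$$\begin{aligned}\bar x^k&=P_{C^k_{[k]}}\big(x^k-\alpha_k\nabla f_k(x^k)+\bar e^k\big),\\ x^{k+1}&=P_{C^k_{[k]}}\big(x^k-\alpha_k\nabla f_k(\bar x^k)+e^k\big),\end{aligned}$$

where $\alpha_k$ is the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which

$$\alpha_k\|\nabla f_k(x^k)-\nabla f_k(\bar x^k)\|\le\mu\|x^k-\bar x^k\|. \tag{15}$$

---

Every trial step not exceeding $\mu/L$ is accepted. Hence $\alpha_*:=\min\{\gamma,\mu l/L\}\le\alpha_k\le\gamma$.

**Theorem 2.** *Under (A1)–(A3), the sequence generated by Algorithm 1 in $\mathbf R^n$ converges to a solution of (1). It satisfies (14) with $\Gamma$ depending only on $n,t,\kappa,L,\gamma,l,\mu$.*

**Proof.** We verify (13). Fix $k$ and put

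$$p=x^k-\bar x^k,\quad p'=x^{k+1}-\bar x^k,\quad G=g_k(\bar x^k),$$

$$h=\alpha_k\nabla f_k(\bar x^k),\quad w=x^k-h+e^k-x^{k+1}.$$

Then $h+w=p-p'+e^k$, and the difference $\|x^k+e^k-q\|^2-\|x^{k+1}-q\|^2$ equals

$$\|p-p'+e^k\|^2+2\langle h,p'\rangle+2\langle h,\bar x^k-q\rangle+2\langle w,x^{k+1}-q\rangle. \tag{16}$$

Since $x^{k+1}\in C^k_{[k]}$, the definition of $\bar x^k$ gives $\langle\alpha_k\nabla f_k(x^k),p'\rangle\ge\langle p+\bar e^k,p'\rangle$. Together with (15), this yields

$$\langle h,p'\rangle\ge\langle p,p'\rangle-\|\bar e^k\|\|p'\|-\mu\|p\|\|p'\|.$$

Estimate the last two terms of (16) by (12) and Lemma 2. We find that (16) is at least

$$(1-\mu)(\|p\|^2+\|p'\|^2)+2\alpha_*G^2-4\varepsilon_k(\|p\|+\|p'\|)-2F(q)(\gamma G+\|w\|).$$

Here $\|w\|\le\|p\|+\|p'\|+\varepsilon_k+\gamma\sqrt LG$. Apply $2ab\le\delta a^2+b^2/\delta$, with $\delta$ small, to the negative terms. This bounds (16) below by

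$$c'\big(\|p\|^2+\|p'\|^2+G^2\big)-M\big(\varepsilon_k^2+F(q)^2\big)$$

for some constants $c',M>0$. Finally, $\|x^{k+1}-x^k\|\le\|p\|+\|p'\|$, and (A2) gives

$$\kappa g(x^k)\le G+\sqrt L\|p\|,\qquad\kappa\,d(x^k,C_{[k]})\le\|p\|.$$

Thus (13) holds, and Lemma 5 applies. □

The second algorithm is (2) with an optional cap $\bar\alpha$ on the step size.

---

**Algorithm 2** (Self-adaptive step size with perturbations)

Fix $\rho_*\in(0,2]$, $\bar\alpha\in(0,\infty]$ and $x^0\in\mathbf R^n$. For $k\ge0$, choose $\rho_k\in[\rho_*,4-\rho_*]$ and set

$$x^{k+1}=P_{C^k_{[k]}}\big(x^k-\alpha_k\nabla f_k(x^k)+e^k\big),\qquad\alpha_k=\min\Big\{\bar\alpha,\frac{\rho_kf_k(x^k)}{\|\nabla f_k(x^k)\|^2}\Big\}.$$

If $\nabla f_k(x^k)=0$, take $\alpha_k=\min\{\bar\alpha,\rho_*/(2L)\}$.

---

**Theorem 3.** *Assume (A1)–(A3) and one of the following:*

*(i) $\bar\alpha<\infty$;*

*(ii) $\bar\alpha=\infty$, $t=1$, $C_1^k=C$ for all $k$, and $x^0\in C$.*

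*Then the sequence generated by Algorithm 2 in $\mathbf R^n$ converges to a solution of (1). It satisfies (14) with $\Gamma$ depending only on $n,t,\kappa,L,\rho_*,\bar\alpha$.*

**Proof.** Put $G=g_k(x^k)$, $h=\alpha_k\nabla f_k(x^k)$ and $w=x^k-h+e^k-x^{k+1}$. The step size rule and (12) give

$$\|h\|^2\le(2-\rho_*/2)\,\alpha_kG^2,\qquad\alpha_k\ge\min\{\bar\alpha,\rho_*/(2L)\}.$$

In particular, $2\|h\|\|e^k\|\le\frac{\rho_*}4\alpha_kG^2+\frac8{\rho_*}\|e^k\|^2$. Expanding $\|x^k+e^k-h-q\|^2$ and using (12) and Lemma 2, we obtain

$$\begin{aligned}\|x^{k+1}-q\|^2\le{}&\|x^k+e^k-q\|^2-\frac{\rho_*}4\alpha_kG^2+2\alpha_kG\,g(q)\\&-\|w\|^2+2\|w\|\,d(q,C_{[k]})+\frac8{\rho_*}\|e^k\|^2.\end{aligned} \tag{17}$$

(i) We have

$$2\alpha_kG\,g(q)\le\frac{\rho_*}8\alpha_kG^2+\frac{8\bar\alpha}{\rho_*}F(q)^2,\qquad2\|w\|\,d(q,C_{[k]})\le\frac12\|w\|^2+2F(q)^2.$$

By (A2), $\kappa g(x^k)\le G$ and

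$$\kappa\,d(x^k,C_{[k]})\le\|x^{k+1}-x^k\|\le\|h\|+\|w\|+\|e^k\|.$$

Hence $\sigma_k^2$ is at most a constant times $\alpha_kG^2+\|w\|^2+\|e^k\|^2$. So (17) implies (13), and Lemma 5 applies.

(ii) All the iterates lie in $C$. Let $x^*\in S$, $\tau=\kappa\rho_*/8$ and $b_k=8\|e^k\|^2/\rho_*$. Then (17) gives (F1), with $\Delta_k\ge\rho_*\alpha_kG^2/4$.

Given $a<b$, let $j$ minimize $g(x^j)$ over $a\le j<b$. The point $q=x^*+\tau(x^j-x^*)$ lies in $C$. For $a\le k<b$, it satisfies $g(q)\le\tau g(x^k)\le\rho_*g_k(x^k)/8$. So (17) gives (F2).

Theorem 1 yields (14), convergence, and $\sum_kg(x^k)^2<\infty$. The limit therefore belongs to $S$. □

**Remark 2.** Case (ii) covers every MSSFP in simultaneous form. Take $\mathbf R^n$ as the domain constraint, $x\mapsto(x,Ax)$ as the operator, and $C_i\times\mathcal H_2$ and $\mathbf R^n\times Q_j$ as the range constraints. Then $f_k$ is the relaxed form of the proximity function of [1].

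## 4. The Extent of Perturbation Resilience

### 4.1. Other Forms of Perturbation

In superiorization [9], the point is perturbed before the algorithmic operator is applied. The same condition suffices there.

**Theorem 4.** *Let $y^k=x^k+\lambda_k\nu_k$ in $\mathbf R^n$, where $V\big((\lambda_k\nu_k)_k\big)<\infty$. Let $x^{k+1}$ be obtained from $y^k$ by the unperturbed $k$-th step of Algorithm 1, or of Algorithm 2 with $\bar\alpha<\infty$. If (A1) holds, and (A2) holds at the points $y^k$, then $(x^k)$ converges to a solution of (1).*

**Proof.** Put $e^k=\lambda_k\nu_k$. The proofs above establish (13) one step at a time. For the unperturbed step from $y^k$, they give

$$\|x^{k+1}-q\|^2\le\|x^k+e^k-q\|^2-c\tilde\sigma_k^2+MF(q)^2,$$

where $\tilde\sigma_k$ is defined like $\sigma_k$ with $y^k$ in place of $x^k$. Since $\sigma_k^2\le2\tilde\sigma_k^2+2(2+L)\|e^k\|^2$, inequality (13) holds with new constants. Apply Lemma 5. □

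Theorem 1 is not restricted to feasibility problems. The next result includes the proximal point method for convex minimization, by taking $\Phi_1=0$ and $L_1=0$.

**Theorem 5.** *Let $\Phi=\Phi_1+\Phi_2$ have a minimizer in $\mathbf R^n$, where $\Phi_1$ is convex with $L_1$-Lipschitz gradient and $\Phi_2$ is proper, lower semicontinuous and convex. Let $\alpha_k>0$, $\eta:=\sup_k\alpha_kL_1<1$ and $\sum_k\alpha_k=\infty$. If $V(e)<\infty$, then*

$$x^{k+1}=\operatorname{prox}_{\alpha_k\Phi_2}\big(x^k-\alpha_k\nabla\Phi_1(x^k)+e^k\big)$$

*converges to a minimizer of $\Phi$.*

**Proof.** Put $u=x^k+e^k-x^{k+1}$, so that $u/\alpha_k-\nabla\Phi_1(x^k)\in\partial\Phi_2(x^{k+1})$. Convexity and the descent lemma give

$$2\alpha_k\big(\Phi(x^{k+1})-\Phi(q)\big)\le2\langle u,x^{k+1}-q\rangle+\eta\|u-e^k\|^2.$$

Put $b_k=\frac\eta{1-\eta}\|e^k\|^2$. Then $\eta\|u-e^k\|^2\le\|u\|^2+b_k$, and therefore

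$$\|x^{k+1}-q\|^2\le\|x^k+e^k-q\|^2-2\alpha_k\big(\Phi(x^{k+1})-\Phi(q)\big)+b_k.$$

This gives (F1) at any minimizer. It gives (F2) with $\tau=1$ and with $j$ minimizing $\Phi(x^j)$ over $a<j\le b$. By Theorem 1, the sequence converges and $\sum_k\alpha_k(\Phi(x^{k+1})-\min\Phi)<\infty$. Thus $\liminf\Phi(x^k)=\min\Phi$, and lower semicontinuity completes the proof. □

### 4.2. Necessity of the Condition

The construction uses the convex function

$$\varphi(a,z)=\varrho-z,\qquad\varrho=\sqrt{a^2+z^2}.$$

It is 2-Lipschitz. For $z>0$ it satisfies

$$\nabla\varphi=\frac{(a,-\varphi)}\varrho,\qquad\|\nabla\varphi\|^2=\frac{2\varphi}\varrho,\qquad a^2=\varphi\,(\varrho+z). \tag{18}$$

**Theorem 6.** *For a sequence $e=(e^k)$ in $\mathbf R^n$, the following are equivalent.*

*(i) $V(e)<\infty$.*

*(ii) For every $n'\ge n$, every run of Algorithm 2 in $\mathbf R^{n'}$ with perturbations $(e^k,0)$ converges, provided that it satisfies (A1), (A2) and condition (ii) of Theorem 3.*

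*If (i) fails, there is a divergent run with $n'=n+2$, $t=r=1$ and $\rho_k\equiv3$. In this run, $C$ is a half space, and the sets $Q^k_1$ are subgradient half spaces of one Lipschitz convex function, for a suitable choice of subgradients.*

**Proof.** Theorem 3 shows that (i) implies (ii). Let $V(e)=\infty$. Call the two additional coordinates $z$ and $b$, and take $C=\{b\ge0\}$. If $\sum_ke^k$ diverges, choose $A=I$, $Q=C$ and $x^0=0$. The iterates are then the partial sums of the perturbations, and they diverge.

Suppose from now on that $\sum_ke^k$ converges. Some coordinate sequence $(\epsilon_k)$ of $(e^k)$ has $V(\epsilon)=\infty$. Call that coordinate $a$. The other $n-1$ coordinates will be unconstrained. Put

$$o_k=\sup_{k\le i\le j}|\epsilon_i+\dots+\epsilon_j|,$$

so that $o_k\downarrow0$. Every tail of $(\epsilon_k)$ has $V=\infty$. In particular, $\epsilon_k$ takes each sign infinitely often, since otherwise its series would converge absolutely.

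*Step 1: the problem.* Let $s_0=\delta_0=1$. In Step 3 we choose positive numbers $s_m\le s_{m-1}/3$ and $\delta_m\le\delta_{m-1}$ with $\delta_m\to0$. For $v\ge0$, put

$$h(v)=\sup_{m\ge1}\delta_m(v-s_m^2).$$

This function is convex, nondecreasing and 1-Lipschitz, with $h(0)=0$. For $v>0$, the supremum is positive and is attained at some $m$ with $s_m^2<v$. We call such an index *active*. Define

$$Ax=(x,0)\in\mathbf R^{n+3},\qquad q_1(x,y)=h(\varphi(a,z))+|b|-y,\qquad Q=\{q_1\le0\}.$$

The function $q_1$ is convex and 3-Lipschitz. Increasing $y$ shows that $d(\cdot,Q)\le(q_1)_+$. By Remark 1, its subgradient half spaces satisfy (A2) with $\kappa=1/3$. Start at a point with $(a,z,b)=(0,1,0)$, which is a solution.

Consider an iterate with $b=0$, $z\ge1$ and $a\ne0$, and let $m$ be active at $\varphi(a,z)$. We use the subgradient $\eta^k$ whose components are $\delta_m\nabla\varphi$ in $(a,z)$, $\chi_k\in\{0,1\}$ in $b$, and $-1$ in $y$. Then

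$$\alpha_k\nabla f_k(x^k)=\frac32\,h(\varphi)\,\frac{A^*\eta^k}{\|A^*\eta^k\|^2}.$$

The gradient step makes $b\le0$, and $P_C$ resets $b$ to $0$. By (18), the iteration is

$$a_{k+1}=(1-\omega_k)a_k+\epsilon_k,\qquad z_{k+1}=z_k+\omega_k\varphi_k, \tag{19}$$

where $\varphi_k=\varphi(a_k,z_k)$ and

$$\omega_k=\frac32\cdot\frac{\delta_m^2(\varphi_k-s_m^2)}{2\delta_m^2\varphi_k+\chi_k\varrho_k}\in\Big[0,\frac34\Big].$$

If $a_k=0$, there is no gradient step, and we put $\omega_k=0$. Call step $k$ *full* if $\chi_k=0$ and *idle* if $\chi_k=1$. For $a_k\neq0$,

$$\omega_k=\tfrac34\big(1-s_m^2/\varphi_k\big)\ \text{ at a full step},\qquad\omega_k\le\tfrac32\delta_m^2\ \text{ at an idle step}. \tag{20}$$

Idle steps will let the perturbations accumulate in $a$. Full steps will turn the square of the accumulated amount into growth of $z$.

*Step 2: estimates for (19).* Let $\psi=\sqrt\varphi$. For $z\ge1$, this function is nonincreasing in $z$, and it is increasing and 1-Lipschitz in $|a|$, with derivative $\sqrt{\varrho+z}/(2\varrho)$. In particular, $\psi\le|a|$. Write

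$$\psi_k=\psi(a_k,z_k),\qquad\psi_k'=\psi\big((1-\omega_k)a_k,z_{k+1}\big).$$

By (18), the point $((1-\omega)a,z+\omega\varphi)$ has squared norm $\varrho^2-2\omega(1-\omega)\varrho\varphi$. Its norm is thus at most $\varrho-\omega(1-\omega)\varphi$, which gives

$$\psi_k'\le(1-\omega_k)\psi_k. \tag{21}$$

For $i>k$, unroll (19) from $k$ to $i$. The coefficients of $\epsilon_k,\dots,\epsilon_{i-1}$ are nondecreasing and lie in $[0,1]$. Abel summation gives $|a_i|\le(1-\omega_k)|a_k|+o_k$. Hence

$$\psi_i\le\psi_k'+o_k\qquad(i>k). \tag{22}$$

In particular, $\psi_i\le o_0$ for all $i$.

At a full step with active index $m$, we have $1-\omega_k=(1+3\theta^2)/4$, where $\theta=s_m/\psi_k\in(0,1)$. This is at most $\max\{\theta,1/3\}$, so

$$\psi_k'\le\max\{s_m,\psi_k/3\}. \tag{23}$$

Now suppose that steps $k$ and $k+1$ are full, that $a_k\epsilon_k\le0$, and that $a_ka_{k+1}>0$. We claim that

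$$\psi_i\le\psi_k/3+o_k\qquad(i\ge k+2). \tag{24}$$

The sign conditions give $\psi_{k+1}\le\psi_k'$. If $\psi_{k+1}\le\psi_k/3$, then $\psi_{k+1}'\le\psi_k/3$ by (21). Otherwise (23) gives $\psi_{k+1}\le s_m<\psi_k$. The index active at step $k+1$ then exceeds $m$, and (23) gives $\psi_{k+1}'\le s_m/3\le\psi_k/3$. In both cases, (22) proves (24).

*Step 3: the parameters.* We define consecutive stages $m=1,2,\dots$ using only the sequence $(\epsilon_k)$. Given $s_{m-1}$ and $\delta_{m-1}$, make the following choices in order.

1. Choose $T$ beyond the previous stage with $o_T\le s_{m-1}/8$, and choose $N\ge1$ with $3^{-N}o_0\le s_{m-1}/8$.
2. Choose $T'$ so that $[T,T'-2]$ contains $N$ pairwise nonadjacent indices with $\epsilon_k>0$, and $N$ such indices with $\epsilon_k<0$.
3. Choose $T'\le k_0<\dots<k_p$ with
$$\sum_{i=1}^p\Big(\sum_{k_{i-1}\le k<k_i}\epsilon_k\Big)^2\ge1. \tag{25}$$
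4. Choose $s_m\le s_{m-1}/3$ and $\delta_m\le\delta_{m-1}$ with $(p+1)s_m^2\le1/m$ and $k_p\delta_m^2\le1/m$.

The stage ends at $k_p$. The steps in $[k_0,k_p]$ other than $k_0,\dots,k_p$ are declared idle. Every step not declared idle in some stage is full.

We claim that $\psi_k\le s_{m-1}$ for all $k\ge T'$. By (21) and (22), it suffices to find one $k\in[T,T']$ with $\psi_k\le s_{m-1}/2$. Suppose that there is none. Then $(1-\omega_k)|a_k|>s_{m-1}/8\ge|\epsilon_k|$ on this interval, so $a_k$ has constant sign there. Apply (24) at the $N$ indices where $\epsilon_k$ has the opposite sign. This gives

$$\psi_{T'}\le3^{-N}o_0+\tfrac32o_T<s_{m-1}/2,$$

a contradiction. The claim follows. Consequently, every index active during $[k_0,k_p]$ is at least $m$.

*Step 4: divergence.* Suppose that $\varrho_k\le R$ for all $k$. Then $\sum_k\omega_k\varphi_k<\infty$ by (19). So the part $\Omega_m$ of this sum over the interval $[k_0,k_p]$ of stage $m$ tends to $0$.

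At the full steps $k_i$, (20) gives $\varphi_{k_i}\le\frac43\omega_{k_i}\varphi_{k_i}+s_m^2$. By (18),

$$\sum_{i=0}^pa_{k_i}^2\le2R\Big(\frac43\Omega_m+\frac1m\Big)\longrightarrow0\qquad(m\to\infty).$$

On the other hand, (19) gives

$$\sum_{k_{i-1}\le k<k_i}\epsilon_k=a_{k_i}-(1-\omega_{k_{i-1}})a_{k_{i-1}}+\sum_{k_{i-1}<k<k_i}\omega_ka_k.$$

The last sum contains only idle steps. From (20), (25) and Minkowski's inequality,

$$1\le2\Big(\sum_{i=0}^pa_{k_i}^2\Big)^{1/2}+\frac32R\,k_p\delta_m^2\longrightarrow0.$$

This contradiction shows that the run is unbounded. □

## 5. Three Examples

**Example 1** (Perturbations that are later withdrawn)**.** Split the indices into consecutive finite blocks of arbitrary lengths. Suppose that the perturbations sum to zero on each block, and let $\lambda_j$ be the sum of their norms on block $j$. Then

$$V(e)\le3\Big(\sum_j\lambda_j^2\Big)^{1/2}.$$

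Indeed, the intervals in (5) that lie inside blocks contribute at most $(\sum_j\lambda_j^2)^{1/2}$. The sum over any other interval reduces to a final piece of one block and an initial piece of another. Each block occurs at most once in each role.

So a perturbation that is eventually withdrawn costs only the square of its size, however long it stays in place. The choice $\lambda_j=j^{-2/3}$, with arbitrary directions, has $V(e)<\infty$ and violates (3).

**Example 2** (The exponent 2 is optimal for both algorithms)**.** Take $C=\mathbf R^2$, $A(a,z)=(a,z,0)$ and $Q=\{(a,z,y)\mid\varphi(a,z)\le y\}$. Use the subgradient half spaces of $\varphi(a,z)-y$, and start at $(0,1)$. As in Theorem 6, (A1) and (A2) hold.

Run either algorithm, with any fixed parameters, with $\bar e^k=0$ and $e^k=(\epsilon_k,0)$. Each gradient step is a nonnegative multiple of $-\nabla\varphi(x^k)$, so the run has the form (19). In Algorithm 2, $\omega_k\le\rho_k/4<1$. In Algorithm 1 with $a_k\ne0$, condition (15) forces $\nabla f_k(\bar x^k)\ne0$, so the predictor does not reach the relaxed half space. The corrector step is no longer than the predictor step, and hence $\omega_k\le1/2$.

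Let $\lambda_j=j^{-1/2}$. Put $\epsilon_{k_j}=(-1)^j\lambda_j$, and $\epsilon_k=0$ at all other indices. Choose the times $k_j$ successively so that $|a_{k_j}|\le\lambda_j/4$. This is possible because a run with finitely many perturbations converges to $S$, by Theorems 2 and 3.

Then $|a_{k_j+1}|\ge3\lambda_j/4$. At unperturbed steps, $a_k^2-a_{k+1}^2\le2\omega_ka_k^2$. Hence

$$\sum_{k_j<k<k_{j+1}}\omega_ka_k^2\ge\lambda_j^2/4,$$

and so $\sum_k\omega_ka_k^2=\infty$. If the run were bounded, (18) and (19) would give $z_k\to\infty$. It is therefore unbounded. However, the alternating series estimate gives $V_p(e)^p\le\sum_j\lambda_j^p<\infty$ for every $p>2$.

**Example 3** (Finite dimension is essential)**.** Take $C$, $Q$ and $y^k=(P_CP_Q)^ky^0$ from Lemma 3. The norms $\|y^k\|$ decrease to a positive limit. With $A=I$, $\beta_1=1$, $\rho_k=2$ and exact projections, iteration (2) becomes

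$$x^{k+1}=P_C(P_Qx^k+e^k).$$

Since $y^k\rightharpoonup0$, there are $1\le k_1<k_2<\cdots$ such that the unit vectors $\nu_j=y^{k_j}/\|y^{k_j}\|\in C$ satisfy $|\langle\nu_i,\nu_j\rangle|\le2^{-j}$ for $i<j$. The absolute row sums of their Gram matrix are at most 2. Hence $\|\sum_jc_j\nu_j\|^2\le2\sum_jc_j^2$.

Put $e^{k_j-1}=\nu_j/j$, and $e^k=0$ at all other indices. For $1<p\le2$,

$$V_p(e)^p\le2^{p/2}\sum_jj^{-p}<\infty,$$

so $V_p(e)<\infty$ for every $p>1$.

Start at $x^0=y^0$. Since $P_C$ is linear and $P_Q$ is positively homogeneous, we have $x^k=\theta_ky^k$ with $\theta_k\ge1$. The factor $\theta_k$ increases by $1/(j\|y^{k_j}\|)$ at time $k_j$ and is constant otherwise. Thus $\|x^k\|\to\infty$, and there is not even a weak limit.

## 6. Conclusions

In Euclidean spaces, and under (A1) and (A2), finite 2-variation of the accumulated perturbation preserves the convergence of the Armijo algorithm and of the capped self-adaptive algorithm. For the uncapped self-adaptive algorithm with an exactly projected domain constraint, this condition characterizes the perturbation sequences that are harmless for all problems. Finite dimension cannot be dropped.

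Several questions are left open. We have not treated the uncapped step size together with cyclic or relaxed domain projections. For the algorithms with bounded step sizes, we proved that the exponent 2 is optimal, but not that every sequence with $V(e)=\infty$ causes divergence. Finally, the constant in Lemma 4 is exponential in the dimension, and we do not know its true order of growth.
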